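\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{One Build Order for Every Budget: The Ratio $1-1/e$, up to an Additive Term, for a Fixed Submodular Objective Under Growing Quotas}
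\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Health facilities are built over many years, under budgets that are revealed late and district quotas that must hold whenever construction pauses. Choo et al.\ (2025) modeled this as submodular maximization and proved that greedy selection is within a factor $1/2$ of optimal at every step. We show that a single build order, fixed before any budget is known, can approach the ratio $1-1/e$ at all budgets at once, up to an additive term. Fix a non-decreasing submodular objective, a sequence of quotas and a constant $\eps>0$. In polynomial time and with high probability, we find one order whose first $k$ facilities have value at least $(1-1/e-\eps)\OPT_k-O(\eps^{-1}\log\eps^{-1})\Delta$ for \emph{every} $k$. Here $\OPT_k$ is the optimum for budget $k$ and $\Delta$ is the largest value of one facility. The bound holds for the order that is output, so budgets may react to it. For coverage objectives, a convex program achieves $1-1/e$ with additive loss $O(\sqrt{\Delta\OPT_k\log n})$ at all budgets $k\le n$, even when ties in the quota rule are left free. Unless $\mathrm{NP}=\mathrm{RP}$, the constant $1-1/e$ is optimal, and without an additive term no efficient algorithm can beat $0.585$. If populations can shift arbitrarily while budgets arrive online, no algorithm beats $1/2$.
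\end{abstract}

\section{Introduction}

Ethiopia's Ministry of Health plans to build or upgrade more than 2,000 comprehensive health posts. Only some can be funded each year, and future budgets are uncertain. Districts must also receive their proportional share at every stage. Choo et al.\ \cite{CTG25} formalized this task as maximizing a submodular function under online partition and global proportional constraints (\textsc{MOPGP}). For a fixed way of breaking ties between districts, they proved that greedy selection obtains half of the optimum at every time step, and that their analysis of greedy is tight.

Two classical results suggest that more is possible. Without quotas, every prefix of the greedy order is a $(1-1/e)$-approximation \cite{NWF78}. With quotas and one known budget, continuous greedy is a $(1-1/e)$-approximation \cite{CCPV11}. A planner needs both properties together: one list of sites that can be published in advance, respects the quotas, and is good wherever the money runs out.

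The difficulty is that different budgets call for different early choices. The best site today may become redundant once the quotas force construction in a neighboring district. A lottery over lists can balance such conflicts on average. However, the list that is drawn may still be poor at some budget, and an average guarantee need not survive budgets that are set after the list is seen.

\paragraph{Our contributions.}
Let $\OPT_k$ be the optimum for a total budget of $k$ facilities, and let $\Delta$ be the largest value of a single facility.
\begin{enumerate}
\item In Section~\ref{sec:main}, we consider any fixed non-decreasing submodular objective and fixed tie-breaking. For every constant $\eps>0$, a randomized polynomial-time algorithm finds one order with value at least $(1-1/e-\eps)\OPT_k-O(\eps^{-1}\log\eps^{-1})\Delta$ for all $k$ simultaneously. The additive term does not depend on the number of districts, sites or years. The result applies to \textsc{MOPGP} with arbitrary online budgets when the spatial pattern of demand is stable. It also applies with arbitrary demand when budgets are announced but the program may stop at any time.
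\item In Section~\ref{sec:coverage}, we give a convex program for a fixed coverage objective. It attains $1-1/e$, with additive loss $O(\sqrt{\Delta\OPT_k\log n})$ for $k\le n$, against the best tie-breaking for each budget. The corresponding guarantee in \cite{CTG25} loses a further factor and needs every district to receive a facility every year.
\item In Section~\ref{sec:limits}, we show that these qualifications are needed. Unless $\mathrm{NP}=\mathrm{RP}$, the constant $1-1/e$ cannot be improved, and no efficient algorithm beats $0.585$ without an additive term. With both online budgets and arbitrarily shifting populations, the barrier is $1/2$ even when facilities are small.
\end{enumerate}
These are worst-case results. The exponent in the running time of the general algorithm depends on $\eps$, and our additive terms are too large to be informative at the budgets used in the experiments of \cite{CTG25}.

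\section{Problem formulation}
\label{sec:formulation}

\textbf{Notation.}
Sets are written in boldface, $[n]=\{1,\ldots,n\}$, and $\rho=1-1/e$. Inequalities between vectors are coordinatewise. Every objective $f$ is non-decreasing and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. A \emph{coverage} objective is given explicitly: cells $c$ have weights $w_c\ge0$, and $f(\bS)$ is the weight of the cells covered by $\bS$.

\begin{definition}[Build order]
An instance consists of $n$ \emph{slots} with non-empty candidate sets $\bV_1,\ldots,\bV_n$, and an objective $f$ on $\bV=\bV_1\uplus\cdots\uplus\bV_n$. A \emph{build order} is a sequence $(v_1,\ldots,v_n)$ with $v_s\in\bV_s$. Its $k$-th prefix is $\bS_k=\{v_1,\ldots,v_k\}$. We write $\OPT_k$ for the maximum of $f(\bS_k)$ over all build orders, and $\Delta=\max_{v\in\bV}f(\{v\})$.
\end{definition}

The sets attaining $\OPT_1,\ldots,\OPT_n$ need not be nested. We assume $\Delta>0$, since otherwise every order is optimal.

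\paragraph{Relation to proportional planning.}
In \textsc{MOPGP}, sites are divided among districts $q$ with target proportions $p_q$. We assume that every $p_q$ is positive and that no district runs out of sites. In year $t$ a budget $b^{(t)}$ is revealed and spent, and $\bS^{(1:t)}$ denotes everything built so far. We take $n$ to be an upper bound on the total budget.

A selection with $n_q$ facilities in district $q$ is \emph{type feasible} if, among selections of its size, it maximizes $\min_q n_q/p_q$ and then minimizes the number of districts attaining this minimum. This must hold after every year.

There is a simpler description. Give district $q$ the \emph{seats} $(q,0),(q,1),\ldots$, which it fills in order, and let seat $(q,i)$ have \emph{key} $i/p_q$. A selection of size $k$ is type feasible exactly when it fills $k$ seats of smallest key (Appendix~\ref{app:basic}). This is Adams's apportionment method \cite{BY82}. The selection is \emph{$\sigma$-type feasible} if ties between keys follow a fixed ordering $\sigma$ of the districts.

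Given $\sigma$, the district of the $s$-th facility is therefore known in advance. Let $\bV_s$ be a fresh copy of that district's sites, and evaluate a set of copies by its underlying sites. If an order repeats a site, we build any unused site of the same district instead, which can only help. Following a build order then gives a $\sigma$-type feasible plan for all budgets. Conversely, every instance arises in this way, with one district per slot and equal proportions.

\begin{example}
\label{ex:two}
Let $\bV_1=\{a,b\}$ and $\bV_2=\{a'\}$. Sites $a$ and $a'$ cover the same cell of weight $1$, and $b$ covers another cell of weight $x<1$. Starting with $b$ gives ratio $x$ at budget $1$. Starting with $a$ gives ratio $1/(1+x)$ at budget $2$. For $x=(\sqrt5-1)/2$, no order beats $0.618\ldots<\rho$ at both budgets.

Now take many disjoint copies with $x$ close to $1$, and put all their first slots before all their second slots. The final ratio of greedy tends to $1/2$ while $\Delta/\OPT_n$ tends to $0$. So an additive term does not improve the ratio of greedy.
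\end{example}

\section{Key concepts and related work}

\textbf{A continuous extension.}
For $y\in\R_{\ge0}^{\bV}$, let $\bR(y)$ contain each $v$ independently with probability $1-e^{-y_v}$, and put $F(y)=\E f(\bR(y))$. This is a reparametrized multilinear extension \cite{CCPV11}. Its concavity for coverage objectives was exploited in \cite{DRY11}, but it is not concave in general. We use the following standard facts.

\begin{lemma}
\label{lem:facts}
Let $y,u\in\R_{\ge0}^{\bV}$.
\begin{enumerate}
\item[(F1)] $\nabla F$ is non-negative and non-increasing, and $\partial_vF(y+u)\ge\partial_vF(y)-\Delta\|u\|_1$.
\item[(F2)] $F(\theta y)\ge\theta F(y)$ for $\theta\in[0,1]$.
\item[(F3)] $F(y)+\sum_{v\in\bO}\partial_vF(y)\ge f(\bO)$ for all $\bO\subseteq\bV$.
\item[(F4)] Partition $\bV$ into groups of $y$-mass at most $1$. Let each group independently draw its element $v$ with probability $y_v$, and nothing with the remaining probability. The value $Z$ of the drawn set satisfies $\E Z\ge F(y)$ and $\Pr[Z\le\E Z-a]\le\exp(-a^2/(2\Delta\E Z))$ for $a>0$.
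\end{enumerate}
\end{lemma}

\noindent\textbf{Incremental maximization.}
Orders with good prefixes have mainly been studied under a growing cardinality bound \cite{BDGH22}. Bienkowski et al.\ \cite{BBB26} recently beat $1-1/e$ in that setting using unbounded computation. The follow-up to \cite{CTG25} by Trabelsi et al.\ \cite{TXG26} also has a cardinality benchmark. Sequential submodular maximization \cite{ANSS23} optimizes one weighted sum of prefix values against the best sequence. For growing quotas, we know of no published guarantee for all prefixes above the $1/2$ of local greedy \cite{FNW78,CTG25}, even with an additive term.

\medskip\noindent\textbf{Online maximization.}
When future elements are unknown, $1/2$ is optimal for online submodular welfare unless $\mathrm{NP}=\mathrm{RP}$ \cite{KPV13}. Our positive results use the fact that the quota rule determines all future slots. Proposition~\ref{prop:shift} adapts the idea of randomly removing part of the demand from \cite{KPV13}.

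\medskip\noindent\textbf{Several objectives and fixed points.}
Chekuri, Vondr\'ak and Zenklusen \cite{CVZ10} run continuous greedy on several objectives by finding a common direction with a linear program. Their guarantee needs one solution that meets all targets, and Example~\ref{ex:two} shows that ours may have none. We borrow their linear program for a different purpose, which is to couple many runs. Our fixed-point step is the classical argument for market equilibrium \cite{Deb56}. The exchange step in Appendix~\ref{app:coverage} follows swap rounding \cite{CVZ10} and its on-the-fly form in \cite{GKSS26}.

\section{Algorithmic contributions}

Section~\ref{sec:average} obtains the ratio $\rho$ for any prescribed weighted average of budgets. Sections~\ref{sec:main} and~\ref{sec:coverage} turn this into one order that is good at every budget, and Section~\ref{sec:limits} gives the limits. The proofs are in the appendices.

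\subsection{Planning for a weighted average of budgets}
\label{sec:average}

Let $\cP_k$ be the set of vectors $y\ge0$ that are supported on the first $k$ slots and put mass at most $1$ on each slot. Write $y_{\le k}$ for $y$ with all later slots set to zero. Fix \emph{checkpoints} $0=k_0\le k_1\le\cdots\le k_d\le n$, and call the slots in $(k_{j-1},k_j]$ \emph{block} $j$.

A \emph{staggered run} is specified by weights $\mu\in\R_{>0}^d$ and directions $o^{j,\tau}\in\cP_{k_j}$ for $j\in[d]$ and $\tau\in[T]$. Put
\[
M_j=\mu_j+\cdots+\mu_d
\qquad\text{and}\qquad
x_{j,\tau}=M_j-\tau\mu_j/T .
\]
The run starts from $y=0$ and performs the steps $(j,\tau)$ in lexicographic order. At step $(j,\tau)$, each element $v$ of a block $i\le j$ is updated by
\begin{equation}
\label{eq:step}
y_v\gets y_v+\pi_{i,j,\tau}(\mu)\,o^{j,\tau}_v,
\qquad\text{where}\qquad
\pi_{i,j,\tau}(\mu)=\frac{\rho\,\mu_j/T}{M_i-\rho\,x_{j,\tau}} .
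\end{equation}
We write $y^\mu$ for the final point. Each block thus keeps part of its capacity for later checkpoints. The rates $\pi$ make all blocks contribute equally to a potential function, and the choice $\rho=1-1/e$ is what keeps their total within the capacity of a slot.

\begin{lemma}
\label{lem:run}
Staggered runs have the following properties.
\begin{enumerate}
\item[(a)] $y^\mu\in\cP_{k_d}$.
\item[(b)] If two runs use the same directions and $\mu/(1+\eps)\le\bar\mu\le\mu$, then $y^\mu/(1+\eps)\le y^{\bar\mu}\le(1+\eps)y^\mu$.
\item[(c)] Suppose the point $y$ before each step $(j,\tau)$ satisfies $F(y)+\langle\nabla F(y),o^{j,\tau}\rangle\ge a_j$. Then
\[
\sum_{j=1}^d\mu_jF(y^\mu_{\le k_j})\ge\rho\sum_{j=1}^d\mu_j\Big(a_j-\frac{2n^2\Delta}{T}\Big).
\]
\end{enumerate}
\end{lemma}

By (F3), the hypothesis of (c) can always be met with $a_j=\OPT_{k_j}$.

\subsection{One order for every budget}
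\label{sec:main}

We now look for weights $\mu$ whose run has no deficit at any checkpoint. Lemma~\ref{lem:run}(c) says that the $\mu$-weighted surplus is essentially non-negative. Brouwer's theorem would then provide such weights if $y^\mu$ were continuous in $\mu$. But separate greedy runs can choose entirely different sites for nearly equal weights. Averaging their outputs can lose value, because $F$ is not concave.

Our solution is to make all runs use the same directions. This is possible because an optimal set satisfies (F3) at every point $y$ at once, so one linear program can find a direction that serves all runs. Lemma~\ref{lem:run}(b) then gives continuity on a multiplicative scale, and a grid of polynomial size is fine enough to contain an approximate fixed point.

Fix $\eps\in(0,1/25]$ and put $C=10\eps^{-1}\ln(1/\eps)$. Define value levels $\lambda_j=(1+\eps)^{j-1}\Delta$ for $j\in[d]$, where $d$ is the least positive integer with $\lambda_d\ge n\Delta$. The grid is
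\[
\cG=\Big\{\big((1+\eps)^{m_1},\ldots,(1+\eps)^{m_d}\big):\ m\in\mathbb{Z}^d,\ m_1=0,\ |m_{j+1}-m_j|\le\lceil\log_{1+\eps}(1/\eps)\rceil\Big\}.
\]
Since the values $\OPT_k$ are unknown, Algorithm~\ref{alg:main} finds the checkpoint for each level as it goes. Hats denote estimates obtained by sampling.

\begin{algorithm}[htb]
\caption{\textsc{CoupledPlanning}}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: An instance $(f,\bV_1,\ldots,\bV_n)$ and an accuracy $\eps$
\Statex \textbf{Output}: A build order
\State Append $2n$ dummy slots, each holding one new element that adds $\Delta$ to the value of any set
\State Set $N=3n$, $T=\lceil2N^2/\eps\rceil$, $k=0$, and $y^\mu=0$ for all $\mu\in\cG$
\For{$j=1,\ldots,d$}
  \For{$\tau=1,\ldots,T$}
    \State For all $\mu\in\cG$, estimate $F(y^\mu)$ within $\eps\Delta/2$ and each $\partial_vF(y^\mu)$ within $\eps\Delta/(2N)$
    \While{no $o\in\cP_k$ has $\widehat F(y^\mu)+\langle\widehat{\nabla F}(y^\mu),o\rangle\ge\lambda_j-\eps\Delta$ for all $\mu\in\cG$}
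      \State Increase $k$ by one and assign slot $k$ to block $j$
    \EndWhile
    \State Let $o^{j,\tau}$ be such a vector $o$, and apply step \eqref{eq:step} to every $y^\mu$
  \EndFor
  \State Set $k_j=k$
\EndFor
\State Choose $\mu\in\cG$ maximizing $\min_j\widehat F(y^\mu_{\le k_j})/\lambda_j$, using estimates within $\eps\Delta/2$
\Repeat
  \State Draw from each slot according to $y^\mu$ as in (F4), and fill empty slots arbitrarily
\Until{$f(\bS_{k_j})\ge(\rho-12\eps)\lambda_j-C\Delta$ for all $j\in[d]$}
\State \Return the elements in the first $n$ slots
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,1/25]$ and $\delta\in(0,1)$. Algorithm~\ref{alg:main} can be implemented in time $n^{O(\eps^{-1}\log\eps^{-1})}\cdot\mathrm{poly}(|\bV|,1/\eps,\log(1/\delta))$. With probability at least $1-\delta$, its output satisfies
\[
f(\bS_k)\ \ge\ \Big(1-\frac1e-13\eps\Big)\OPT_k-\frac{10\ln(1/\eps)}{\eps}\,\Delta
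\qquad\text{for all }k\in[n]\text{ simultaneously.}
\]
\end{theorem}

Write $\alpha=\rho-13\eps$, which is positive. The theorem has the following consequences for planning.

\begin{corollary}
\label{cor:planning}
Fix a tie-breaking order $\sigma$. Each of the following can be achieved with the time and success probability of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] \emph{Online budgets and stable demand.} Suppose the year-$t$ objective $f_t$ on sites satisfies $\gamma_tf\le f_t\le\kappa\gamma_tf$ for a known objective $f$ and numbers $\gamma_t>0$ and $\kappa\ge1$. For every budget sequence of total at most $n$, even one chosen after seeing the order, and every year $t$,
\[
f_t(\bS^{(1:t)})\ge\frac{\alpha}{\kappa}\max_{\bO}f_t(\bO)-C\gamma_t\Delta .
\]
The maximum is over $\sigma$-type feasible sets of size $b^{(1)}+\cdots+b^{(t)}$.
\item[(b)] \emph{Announced budgets and arbitrary demand.} Let $f$ be any objective on (site, year) pairs, and let the budgets be known. For every year $t$, $f(\bS^{(1:t)})$ is at least $\alpha$ times the $\sigma$-type feasible optimum for the first $t$ years, minus $C\Delta$.
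\item[(c)] \emph{A head start in place of the additive term.} In any instance, one can find a set $\bD$ of at most $\lceil eC\rceil$ extra facilities, exempt from quotas and budgets, and an order with $f(\bD\cup\bS_k)\ge\alpha\OPT_k$ for all $k$.
\end{enumerate}
\end{corollary}

The Ethiopian objective of \cite{CTG25} is $\sum_tf_t(\bS^{(1:t)})$, where $f_t$ is coverage with cell populations $w_c^{(t)}$. Summing (a) over the years gives a bound for it. We have $\kappa=1$ when all cells grow by a common factor each year. The leading ratio exceeds $1/2$ for small $\eps$ whenever $\kappa<2\rho\approx1.26$.

\subsection{Coverage objectives with free tie-breaking}
\label{sec:coverage}

For coverage, concavity lets us replace the grid search by a convex program. This program can also decide how to break ties. Ties matter most early on, since the first seats of all districts have key $0$.

\begin{theorem}
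\label{thm:coverage}
Let $f$ be a coverage objective on the sites and let $n\ge2$. Let $\OPT_k^*$ be the largest value of a type feasible set of size $k$. A polynomial-time algorithm outputs a sequence of $n$ sites whose prefixes $\bS_k$ are all type feasible. With probability at least $1-2/n^2$,
\[
f(\bS_k)\ge\Big(1-\frac1e\Big)\OPT^*_k-9\sqrt{\Delta\,\OPT^*_k\ln n}
\qquad\text{for all }k\in[n]\text{ simultaneously.}
\]
\end{theorem}

\subsection{The ratio is tight and the qualifications are needed}
\label{sec:limits}

Example~\ref{ex:two} shows that some additive term is unavoidable at ratio $\rho$. For efficient algorithms, dropping it costs more.

\begin{proposition}
\label{prop:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves either of the following on all coverage instances with probability at least $2/3$.
\begin{enumerate}
\item[(a)] $f(\bS_n)\ge(\rho+\eta)\OPT_n-O(\Delta+\sqrt{\Delta\OPT_n\log n})$ for a constant $\eta>0$. This holds with fixed or free tie-breaking.
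\item[(b)] $f(\bS_k)>0.585\,\OPT_k$ for all $k$ with $\OPT_k>0$ simultaneously.
\end{enumerate}
\end{proposition}

Finally, parts (a) and (b) of Corollary~\ref{cor:planning} cannot be merged to allow both online budgets and arbitrary demand.

\begin{proposition}
\label{prop:shift}
For every $\eta>0$ there are an instance with the Ethiopian objective and known time-varying populations, an order $\sigma$, and a distribution of budget sequences with the following properties. The offline $\sigma$-type feasible optimum has the same value $W$ for every sequence. No facility contributes more than $\eta W$. Every randomized online $\sigma$-type feasible algorithm has expected value at most $(1/2+\eta)W$, regardless of its running time.
\end{proposition}

\section{Conclusion}

For a fixed objective, one published list can respect growing quotas and approach, at every budget, the best ratio achievable in polynomial time for a single known budget. The remaining loss is the value of a number of facilities that depends only on the accuracy. We have not determined the best ratio without an additive term. It is at most $0.618\ldots$ in general, and at most $0.585$ for efficient algorithms unless $\mathrm{NP}=\mathrm{RP}$. We also leave open whether Theorem~\ref{thm:main} holds with free tie-breaking, or with running time polynomial in $1/\eps$.

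\appendix

\section{Deferred technical details for Sections 2 and 3}
\label{app:basic}

\paragraph{Type feasibility in terms of seats.}
The ratio $n_q/p_q$ is the key of the first empty seat of district $q$. Let $\theta$ be the $(k+1)$-st smallest key. A selection of size $k$ leaves a seat of key at most $\theta$ empty, so $\min_qn_q/p_q\le\theta$. Equality holds exactly when all seats of key below $\theta$ are filled. In that case, the districts attaining the minimum correspond to the empty seats of key $\theta$. Their number is smallest exactly when no seat of larger key is filled.

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
Write $g(\bA,v)=f(\bA\cup\{v\})-f(\bA)\in[0,\Delta]$. Differentiation gives $\partial_vF(y)=\E\,g(\bR(y),v)$. The set $\bR(y+u)$ is distributed as the union of independent copies of $\bR(y)$ and $\bR(u)$, and $\Pr[\bR(u)\ne\emptyset]\le\|u\|_1$. With submodularity, this gives (F1). In particular, $F$ is concave along rays from the origin. Since $F(0)=0$, (F2) follows. For (F3), take expectations in $f(\bO)\le f(\bR(y))+\sum_{v\in\bO}g(\bR(y),v)$.

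For (F4), start from $\bR(y)$ and replace its part in each group by the single draw, one group at a time. Condition on the set $\bA$ coming from the other groups. The old part adds at most $\sum_v(1-e^{-y_v})g(\bA,v)$ in expectation, while the single draw adds $\sum_vy_vg(\bA,v)$, which is at least as large. Hence $\E Z\ge F(y)$.

The tail bound is the self-bounding inequality of \cite{BLM00}, applied as in \cite{Von10}. That inequality states the following. Let $X\ge0$ be a function of independent variables, and let $X_i$ be a function of all but the $i$-th. If $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$, then $\Pr[X\le\E X-a]\le\exp(-a^2/(2\E X))$. Take $X=Z/\Delta$, and obtain $X_i$ by deleting the draw of group $i$. Both conditions follow from monotonicity and submodularity.
\end{proof}

\section{Deferred technical details for Section~\ref{sec:average}}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
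(a) The intervals $[x_{j,\tau},\,x_{j,\tau}+\mu_j/T]$ with $j\ge i$ tile $[0,M_i]$. The function $x\mapsto\rho/(M_i-\rho x)$ is increasing there. So a slot of block $i$ receives total mass at most
\[
\sum_{j\ge i}\sum_{\tau=1}^T\pi_{i,j,\tau}(\mu)\le\int_0^{M_i}\frac{\rho\,dx}{M_i-\rho x}=\ln\frac1{1-\rho}=1 .
\]

(b) The denominator of $\pi_{i,j,\tau}$ is
\begin{equation}
\label{eq:denominator}
M_i-\rho x_{j,\tau}=\sum_{i\le l<j}\mu_l+\Big(1-\rho+\frac{\rho\tau}{T}\Big)\mu_j+(1-\rho)\sum_{l>j}\mu_l .
\end{equation}
Thus the numerator and the denominator are both linear in $\mu$ with non-negative coefficients. Passing from $\mu$ to $\bar\mu$ multiplies each by a factor in $[1/(1+\eps),1]$. Every rate therefore changes by a factor in $[1/(1+\eps),1+\eps]$. The claim follows because the directions are shared and non-negative.

(c) Let a clock $x$ start at $M_1$ and move to $x_{j,\tau}$ at step $(j,\tau)$. Consider the potential
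\[
\Phi=\sum_{i=1}^d\mu_iF(y_{\le k_i})-\rho\,x\,F(y).
\]
It starts at $0$. The clock ends at $0$, so the final potential is the left side of the claim.

Fix a step $(j,\tau)$ with direction $o$ and increment $u$. We first move the clock, which raises $\Phi$ by $\rho\mu_jF(y)/T$. We then move $y$ to $y+u$. Both points are supported on the first $k_j$ slots, so at both of them
\[
\Phi=\sum_{i<j}\mu_iF(y_{\le k_i})+(M_j-\rho x_{j,\tau})F(y_{\le k_j}).
\]
All coefficients here are positive. By (F1), for each $i\le j$,
\[
F((y+u)_{\le k_i})-F(y_{\le k_i})\ge\langle\nabla F(y+u),u_{\le k_i}\rangle .
\]
An element of block $i$ appears in the terms $i,\ldots,j$. Their coefficients sum to $M_i-\rho x_{j,\tau}$, which cancels the denominator in \eqref{eq:step}. So moving $y$ raises $\Phi$ by at least $(\rho\mu_j/T)\langle\nabla F(y+u),o\rangle$.

By \eqref{eq:denominator}, every rate is at most $\rho/((1-\rho)T)<2/T$. Hence $\|u\|_1\le2n/T$. Since $\|o\|_1\le n$, (F1) shows that the whole step raises $\Phi$ by at least
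\[
\frac{\rho\mu_j}{T}\Big(F(y)+\langle\nabla F(y),o\rangle-\frac{2n^2\Delta}{T}\Big)\ge\frac{\rho\mu_j}{T}\Big(a_j-\frac{2n^2\Delta}{T}\Big).
\]
Summing over all steps proves the claim.
\end{proof}

\section{Deferred technical details for Section~\ref{sec:main}}

We work in the padded instance with $N=3n$ slots. Padding changes neither $\Delta$ nor $\OPT_k$ for $k\le n$, and it ensures $\OPT_N\ge2n\Delta\ge\lambda_d$. In the next two lemmas, assume that all estimates have the stated accuracy.

Once the algorithm has fixed its checkpoints and directions, they define a point $y^\mu$ for \emph{every} $\mu\in\R^d_{>0}$, on the grid or not. Write $\phi_j(\mu)=F(y^\mu_{\le k_j})$. This is a continuous function of $\mu$.

\begin{lemma}
\label{lem:checkpoints}
Let $k_j^*=\min\{k:\OPT_k\ge\lambda_j\}$. For all $j\in[d]$ and $\mu\in\R^d_{>0}$, we have $k_j\le k_j^*$ and $\phi_j(\mu)\le\OPT_{k_j}\le2\lambda_j$. Moreover,
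\[
\sum_j\mu_j\phi_j(\mu)\ge\rho(1-3\eps)\sum_j\mu_j\lambda_j\qquad\text{for all }\mu\in\cG .
\]
\end{lemma}
\begin{proof}
For any $o\in\cP_N$, the estimate of $F(y^\mu)+\langle\nabla F(y^\mu),o\rangle$ has error at most $\eps\Delta$. Suppose $\OPT_k\ge\lambda_j$. By (F3), the indicator vector of an optimal set for budget $k$ then passes the test in the while loop for all $\mu$ at once. Since $k_j^*$ is non-decreasing in $j$, induction gives $k_j\le k_j^*$. Therefore
\[
\OPT_{k_j}\le\OPT_{k_j^*-1}+\Delta\le\lambda_j+\Delta\le2\lambda_j .
\]
The bound $\phi_j(\mu)\le\OPT_{k_j}$ follows from Lemma~\ref{lem:run}(a) and (F4), with the slots as groups.

Every run with $\mu\in\cG$ satisfies the hypothesis of Lemma~\ref{lem:run}(c) with $a_j=\lambda_j-2\eps\Delta$. The last claim follows from $2N^2/T\le\eps$ and $\Delta\le\lambda_j$.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Some $\mu\in\cG$ satisfies $\phi_j(\mu)\ge(\rho-10\eps)\lambda_j$ for all $j\in[d]$.
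\end{lemma}
\begin{proof}
Consider the compact convex set
\[
\cK=\{\mu\in\R^d:\ \mu_1=1,\ \eps\mu_j\le\mu_{j+1}\le\mu_j/\eps\text{ for all }j<d\}.
\]
For $\mu\in\cK$, obtain $\bar\mu$ by rounding each coordinate down to a power of $1+\eps$. Then $\bar\mu\in\cG$. By Lemma~\ref{lem:run}(b), (F2) and monotonicity of $F$, the values $\phi_j(\mu)$ and $\phi_j(\bar\mu)$ are within a factor $1+\eps$ of each other. Lemma~\ref{lem:checkpoints} now gives
\[
\sum_j\mu_j\phi_j(\mu)\ge\frac1{1+\eps}\sum_j\bar\mu_j\phi_j(\bar\mu)\ge\frac{\rho(1-3\eps)}{(1+\eps)^2}\sum_j\mu_j\lambda_j\ge(\rho-4\eps)\sum_j\mu_j\lambda_j .
\]
Define the surplus vector $\xi(\mu)$ by $\xi_j(\mu)=\phi_j(\mu)-(\rho-4\eps)\lambda_j$. We have shown that $\langle\mu,\xi(\mu)\rangle\ge0$ throughout $\cK$.

Map $\mu\in\cK$ to the Euclidean projection of $\mu-\xi(\mu)$ onto $\cK$. This map is continuous, so by Brouwer's theorem it has a fixed point $\mu^*$. The optimality condition for the projection gives
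\[
\langle\nu,\xi(\mu^*)\rangle\ge\langle\mu^*,\xi(\mu^*)\rangle\ge0\qquad\text{for all }\nu\in\cK .
\]
Fix $j$. A positive multiple of the vector $(\eps^{|i-j|})_{i\in[d]}$ lies in $\cK$, and we take it as $\nu$. Since $\xi_i(\mu^*)\le2\lambda_i\le2(1+\eps)^{|i-j|}\lambda_j$, we get
\[
\xi_j(\mu^*)\ge-\sum_{i\ne j}\eps^{|i-j|}\xi_i(\mu^*)\ge-4\lambda_j\sum_{l\ge1}\big(\eps(1+\eps)\big)^l\ge-5\eps\lambda_j .
\]
Thus $\phi_j(\mu^*)\ge(\rho-9\eps)\lambda_j$ for every $j$. Rounding $\mu^*$ down to the grid loses at most a factor $1+\eps$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We stop the algorithm with an arbitrary order if $k$ exceeds $N$, or if the final loop fails $\lceil\log_2(2/\delta)\rceil$ times.

\medskip\noindent\textbf{Running time.}
We have $d-1=O(\eps^{-1}\log n)$, so
\[
|\cG|=\big(2\lceil\log_{1+\eps}(1/\eps)\rceil+1\big)^{d-1}=n^{O(\eps^{-1}\log\eps^{-1})}.
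\]
The algorithm solves at most $dT+N$ linear programs, each of size polynomial in $|\cG|$, $|\bV|$ and $1/\eps$. Each estimated quantity is the mean of a random variable in $[0,|\bV|\Delta]$ that can be sampled with two oracle calls. By Hoeffding's inequality and a union bound, $\mathrm{poly}(|\bV|,1/\eps,\log(1/\delta))$ fresh samples per estimate make all estimates accurate with probability at least $1-\delta/2$. Condition on this event.

\medskip\noindent\textbf{Rounding.}
By Lemma~\ref{lem:fixed}, the chosen $\mu$ has $\phi_j(\mu)\ge(\rho-11\eps)\lambda_j$ for all $j$. Consider one pass of the final loop, and let $Z_j$ be the value of the elements drawn from the first $k_j$ slots. By (F4) and Lemma~\ref{lem:checkpoints}, we have $(\rho-11\eps)\lambda_j\le\E Z_j\le2\lambda_j$. The tail bound in (F4) gives
\[
\Pr\big[Z_j<(\rho-12\eps)\lambda_j-C\Delta\big]
\le\exp\Big(-\frac{(\eps\lambda_j+C\Delta)^2}{4\Delta\lambda_j}\Big)
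\le\exp\Big(-\frac{\eps^2\lambda_j}{4\Delta}-\frac{\eps C}2\Big)
\le\eps^5e^{-\eps^3j/4}.
\]
The last step uses $\lambda_j/\Delta\ge1+\eps(j-1)\ge\eps j$. These probabilities sum to at most $4\eps^2<1/2$. So some pass succeeds with probability at least $1-\delta/2$.

\medskip\noindent\textbf{All budgets.}
Fix $k\in[n]$. If $\OPT_k<\Delta$, the claimed bound is negative and holds trivially. Otherwise, take the largest $j\in[d]$ with $\lambda_j\le\OPT_k$. Since $\OPT_k\le n\Delta\le\lambda_d$, we have $\lambda_j\ge\OPT_k/(1+\eps)$. Also $k_j\le k_j^*\le k$. Hence
\[
f(\bS_k)\ge f(\bS_{k_j})\ge(\rho-12\eps)\lambda_j-C\Delta\ge(\rho-13\eps)\OPT_k-C\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planning}]
(a) Compute an order for $f$ and build its next $b^{(t)}$ sites in year $t$. Let $k$ be the cumulative budget. Then $f_t(\bS^{(1:t)})\ge\gamma_t(\alpha\OPT_k-C\Delta)$, while $f_t(\bO)\le\kappa\gamma_t\OPT_k$ for every $\sigma$-type feasible $\bO$ of size $k$.

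(b) The budgets determine the year of each slot, and $\sigma$ determines its district. Let $\bV_s$ be a copy of the (site, year) pairs with that year and district, and apply Theorem~\ref{thm:main}.

(c) Let $\bD$ consist of the first $\lceil eC\rceil$ picks of unconstrained greedy, or all of $\bV$ if it is smaller. Greedy gains are non-increasing, so every singleton has value at most $f(\bD)/(eC)$ under the objective $f'(\bA)=f(\bA\cup\bD)-f(\bD)$. Applying Theorem~\ref{thm:main} to $f'$ gives
\[
f(\bD\cup\bS_k)\ge f(\bD)+\alpha\big(\OPT_k-f(\bD)\big)-f(\bD)/e\ge\alpha\OPT_k .\qedhere
\]
\end{proof}

\section{Deferred technical details for Section~\ref{sec:coverage}}
\label{app:coverage}

Call a maximal set of seats with equal keys a \emph{class}. Slot $s\in[n]$ belongs to the class with the $s$-th smallest key, counted with multiplicity. An element is now a triple consisting of a slot, a seat of its class, and a site of that seat's district. Let $\cX$ be the set of non-negative vectors on the elements with mass at most $1$ on each slot and on each seat. This is the matching polytope of a bipartite multigraph, so its vertices are matchings.

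Write $\ell_c(y)$ for the mass on the elements that cover cell $c$. Then $F(y)=\sum_cw_c(1-e^{-\ell_c(y)})$, which is concave. Define
\[
\LP_k=\max_{y\in\cX}\sum_cw_c\min\{1,\ell_c(y_{\le k})\}\ \ge\ \OPT_k^* .
\]

\begin{lemma}
\label{lem:concave}
Some $y\in\cX$ satisfies $F(y_{\le k})\ge\rho\,\LP_k$ for all $k\in[n]$.
\end{lemma}
\begin{proof}
Fix $\mu\in\R^n_{>0}$ and $T$. We construct a staggered run with $k_j=j$ that stays in $\cX$.

At step $(j,\tau)$, let $\bO$ be a matching on the slots $[j]$ that maximizes $\langle\nabla F(y),1_{\bO}\rangle$. Since $\nabla F\ge0$, we may assume that it matches all these slots. Let $y^*$ attain $\LP_j$, and put $u_c=e^{-\ell_c(y)}\in[0,1]$. By integrality of $\cX$,
\begin{equation}
\label{eq:lp}
F(y)+\langle\nabla F(y),1_{\bO}\rangle\ge\sum_cw_c\big(1-u_c+u_c\,\ell_c(y^*_{\le j})\big)\ge\LP_j .
\end{equation}
The left side depends only on the sites used by $\bO$. So it is unchanged if we reassign the seats of $\bO$, with their sites, among the slots in $[j]$ of the same class. Our direction will be an average of such reassignments.

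Let $z_s$ be the current mass on slot $s$. We maintain a random class-preserving injection $\psi$ from $[j]$ to the seats such that
\[
\text{the mass on each seat $a$ equals }\sum_{s\le j}z_s\Pr[\psi(s)=a].
\]
When $j$ increases, the new slot has mass zero and is mapped to any unused seat of its class.

Given $\psi$, choose a class-preserving bijection $\psi'$ from $[j]$ to the seats of $\bO$ with $\psi'(s)=\psi(s)$ whenever $\psi(s)$ is a seat of $\bO$. Let $o^{j,\tau}$ be the expected indicator vector of $\bO$ reassigned by $\psi'$. The step adds mass $\pi_s=\pi_{s,j,\tau}(\mu)$ to slot $s$. We replace each $\psi(s)$ by $\psi'(s)$ with probability $\pi_s/(z_s+\pi_s)$, which restores the formula for the seat masses. The new map is injective, because $\psi(s)=\psi'(s')$ implies $\psi'(s)=\psi(s)$ and hence $s=s'$.

By Lemma~\ref{lem:run}(a), every $z_s$ stays at most $1$. Since $\psi$ is injective, so does the mass on every seat. Thus $y^\mu\in\cX$. Applying Lemma~\ref{lem:run}(c) with \eqref{eq:lp} and letting $T\to\infty$ gives
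\[
\max_{y\in\cX}\sum_k\mu_k\big(F(y_{\le k})-\rho\,\LP_k\big)\ge0 .
\]
By continuity, this holds for all $\mu$ in the probability simplex. The sum is concave in $y$ and linear in $\mu$, so the minimax theorem proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Compute the values $\LP_k$. Maximize the concave function $\min_{k:\LP_k>0}F(y_{\le k})/\LP_k$ over $\cX$ to additive accuracy $1/n$. Its supergradients can be computed and have coordinates in $[0,1]$, so this takes polynomial time. By Lemma~\ref{lem:concave}, the result satisfies $F(y_{\le k})\ge(\rho-1/n)\OPT_k^*$ for all $k$.

Each seat independently draws one of its elements according to $y$. It receives the site of that element and is \emph{labeled} by its slot. A seat that draws nothing gets an arbitrary site of its district and the label $\infty$. List the classes by increasing key, sort each class by label, and output the first $n$ sites. Repeated sites are replaced as in Section~\ref{sec:formulation}. Every prefix is type feasible.

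Let $\bD_k$ be the set of sites with label at most $k$, and put $L=6\ln n$. Apply (F4) with the seats as groups. Since $x\mapsto\max\{0,x-\sqrt{L\Delta x}\}$ is non-decreasing, with probability at least $1-n^{-3}$ we have
\begin{equation}
\label{eq:drawn}
f(\bD_k)\ge(\rho-1/n)\OPT_k^*-\sqrt{L\Delta\OPT_k^*}.
\end{equation}

Suppose $k$ is the $i$-th slot of its class, and put $h=\min\{i,\lceil\sqrt{Li}\rceil\}$. The number of seats in this class with label at most $k-h$ is a sum of independent Bernoulli variables with mean at most $i-h$. If $h=i$, this number is zero. Otherwise, by Bernstein's inequality, it exceeds $i$ with probability at most $e^{-h^2/(2i)}\le n^{-3}$. When it is at most $i$, we have $\bS_k\supseteq\bD_{k-h}$. By a union bound, this inclusion and \eqref{eq:drawn} hold for all $k$ with probability at least $1-2/n^2$.

It remains to compare $\OPT^*_{k-h}$ with $\OPT^*_k$. List an optimal set for budget $k$ in any order, and record the marginal gain of each site. Each gain is at most $\Delta$, and the gains sum to $\OPT^*_k$. Among the $i$ sites filling seats of the current class, delete the $h$ with the smallest gains. The rest is type feasible, and by submodularity it loses at most the deleted gains. Since $h\le2\sqrt{Li}$,
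\[
0\le\OPT_k^*-\OPT^*_{k-h}\le h\min\{\Delta,\OPT_k^*/i\}\le2\sqrt{L\Delta\OPT_k^*}.
\]
Finally, $\OPT^*_k\le n\Delta$ implies $\OPT_k^*/n\le\sqrt{\Delta\OPT_k^*}$. Applying \eqref{eq:drawn} at $k-h$, where it is trivial if $k=h$, we obtain
\[
f(\bS_k)\ge\rho\,\OPT_k^*-(3\sqrt L+1)\sqrt{\Delta\OPT_k^*}.
\]
The theorem follows because $3\sqrt L+1\le9\sqrt{\ln n}$ for $n\ge2$.
\end{proof}

\section{Deferred technical details for Section~\ref{sec:limits}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Feige \cite{Fei98} proved the following for every constant $\eta'>0$. Given a set system and a number $m$, it is NP-hard to distinguish the case where $m$ sets cover the universe from the case where no $m$ sets cover more than a $\rho+\eta'$ fraction of it. Take a set system of the first kind. We show that either algorithm finds $m$ sets covering more than such a fraction. This is a checkable certificate, so it would imply $\mathrm{NP}=\mathrm{RP}$.

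(a) Create $Q$ districts with equal proportions. Each holds a disjoint copy of the set system, with uniform weights summing to $1$. At budget $n=Qm$, every district has exactly $m$ facilities, however ties are broken. Thus $\OPT_n=Q$ and $\Delta\le1$. Choose $Q$ to be the larger of $m$ and a sufficiently large constant. The additive term is then less than $\eta Q/2$, so more than a $\rho+\eta/2$ fraction of some copy is covered.

(b) Create three disjoint regions of total weights $200$, $142$ and $117$. The first two are uniformly weighted copies of the universe. Slot $1$ has three candidates, each covering one whole region. The next $m$ slots offer the sets of the system in the first region, and the last $m$ slots offer them in the second. Then
\[
\OPT_1=200,\qquad\OPT_{m+1}=342,\qquad\OPT_{2m+1}=459 .
\]
Choosing the third region in slot $1$ gives ratio $117/200=0.585$ at budget $1$. Choosing the first gives ratio $200/342<0.585$ at budget $m+1$. So the algorithm chooses the second. If it then covers a fraction $\theta$ of the first region, its final value is $142+200\theta$. This must exceed $0.585\cdot459$, which forces $\theta>0.6325>\rho+0.0003$.
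\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Take a complete $K$-ary tree of depth $H$, whose leaves are the cells. Each internal node is a district with $K$ sites, and each site covers the leaves below one child. Proportions are equal and $\sigma$ is the preorder. Districts therefore receive their first facilities in preorder. There is one year for each node, also in preorder. A leaf has population $1$ in its own year and $0$ in all other years.

Each internal node independently \emph{marks} a uniformly random child. A node is \emph{dead} if it or one of its ancestors is marked, and \emph{live} otherwise. In the year of a live internal node $u$, the budget is just large enough to serve all unserved districts up to and including $u$. In all other years it is zero. A dead district is thus served, if at all, only after the years of all leaves below it. Only the facilities at live nodes have any value.

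Offline, one can choose the marked child at every live node and cover all dead leaves. The live nodes always form a complete $(K-1)$-ary tree, and these facilities cover disjoint sets, so this choice is optimal. Its value is $K^H-(K-1)^H$.

Now fix an online algorithm. Call a node \emph{open} if it is live and no site chosen at a strict ancestor covers its subtree. The budgets up to the year of an internal node $u$ do not depend on which child $u$ marks. Hence this mark is independent of whether $u$ is open and of the site chosen there. An open node therefore has $(K-1)(1-1/K)$ open children in expectation, and the expected number of open nodes at depth $i$ is $K^i(1-1/K)^{2i}$.

If a leaf is covered in its own year, the highest node whose site covers it is open. So the algorithm's expected value is at most
\[
\sum_{i=0}^{H-1}K^i(1-1/K)^{2i}\,K^{H-i-1}\le K^H\cdot\frac{K}{2K-1}.
\]
Choosing $K$ and then $H$ large makes the ratio at most $1/2+\eta$.

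Finally, take $\lceil1/\eta\rceil$ disjoint copies that share the same marks and years. Place the copies of each district consecutively in $\sigma$, and multiply the budgets by the number of copies. The argument above applies to each copy. A facility affects only one copy, so it contributes at most an $\eta$ fraction of the optimum.
\end{proof}

\end{document}
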